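\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage[margin=2.2cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\one}{\mathbf 1}
\newcommand{\Vol}{{\rm Vol}}
\newcommand{\Cov}{{\rm Cov}}

\begin{document}

\title{On a sharp reverse R\'enyi entropy power inequality\\ for i.i.d.\ uniform vectors on planar convex bodies}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Using Blaschke's shaking and a contraction principle on the line, we show that for every order $r\in(0,\infty)$ the R\'enyi entropy of the sum of two independent uniform points of a planar convex body of given area is largest exactly for triangles. Among centrally symmetric bodies it is largest exactly for parallelograms. In every dimension $n\ge2$, and for weighted sums with positive weights, we prove the local versions of these statements for simplices and cubes, with stability of the optimal order.
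\end{abstract}

\section{Introduction}

For a random vector $X$ in $\R^n$ with density $f$, and for $r\in(0,1)\cup(1,\infty)$, the R\'enyi entropy and the R\'enyi entropy power of order $r$ are
\begin{equation}
h_r(X)=\frac1{1-r}\log\int_{\R^n}f^r,\qquad N_r(X)=e^{\frac2nh_r(X)}.
\end{equation}
At $r=1$ one takes the Shannon entropy $h(X)=-\int f\log f$. The entropy $h_0$ is the logarithm of the volume of the support, and $h_\infty(X)=-\log\|f\|_\infty$.

The Brunn--Minkowski inequality and the entropy power inequality (EPI) bound $h_r(X+Y)$ from below, for independent $X$ and $Y$, at the orders $r=0$ and $r=1$; see \cite{DCT}. Marsiglietti and Melbourne \cite{MM} studied the orders in between, and found that uniform distributions pass continuously from one inequality to the other. For $X$ and $Y$ uniform on compact sets of equal volume they obtained $N_r(X+Y)\ge2^{1/\beta(r)}N_r(X)$, with an explicit exponent satisfying $\beta(0+)=1/2$ and $\beta(1-)=1$. Wu and Li \cite{WL} showed that no better exponent works in all dimensions.

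Something is lost in this passage. Let $K\subset\R^n$ be a convex body, let $X,Y$ be independent and uniform on $K$, and put
\begin{equation}
\Delta_r(K)=h_r(X+Y)-h_r(X).
\end{equation}
This is an affine invariant of $K$. The pair $(K,K)$ is always an equality case of the Brunn--Minkowski inequality, so $\Delta_0(K)=n\log2$ for every $K$. For $r>0$ the value depends on the shape of $K$. By rearrangement \cite{WM} it is smallest for ellipsoids. We ask for the other extreme: \emph{which equality case of the Brunn--Minkowski inequality is farthest from equality in its R\'enyi version?}

An answer is a sharp reverse EPI, so let us recall what is known about these. Reversals up to a universal constant are due to Bobkov and Madiman \cite{BM}. For i.i.d.\ log-concave vectors, the argument of Cover and Zhang \cite{CZ} gives $h(X+Y)-h(X)\le n\log2$, and Fu and Li \cite{FL} recently lowered this to $n(\log2-0.0386)$. They also showed that the best constant valid in all dimensions is the same for log-concave vectors as for uniform vectors on convex bodies. It is conjectured to be Euler's constant $\gamma$ (see \cite{HSTV}), and Ky and Dang \cite{KD} proved this bound on the line, with linear stability.

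For convex bodies, sharp results are known at two special orders. At $r=2$ the sum may be replaced by the difference, and simplices maximize $\Delta_2$ in every dimension; see \cite{FL}. At $r=\infty$, the quantity $e^{-\Delta_\infty(K)}$ is the Kovner--Besicovitch measure of symmetry. Triangles minimize it in the plane \cite{Bes,Gru}, and simplices are conjectured to do so in general \cite{FR,Gru}. We know of no sharp result in a dimension $n\ge2$ at any other positive order, the Shannon order included.

Our first result answers the question in the plane. Throughout, $T$ and $Q$ denote the regular simplex and the cube of volume one centered at the origin.

\begin{theorem}\label{main}
Let $r\in(0,\infty)$ and let $K$ be a convex body in $\R^2$. Then
\begin{equation}
\Delta_r(K)\le\Delta_r(T),
\end{equation}
with equality if and only if $K$ is a triangle. If $K$ is centrally symmetric, then
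\begin{equation}
\Delta_r(K)\le\Delta_r(Q),
\end{equation}
with equality if and only if $K$ is a parallelogram.
\end{theorem}

The constants are computed in the appendix. In the plane $\Delta_r(Q)=\frac2{1-r}\log\frac2{1+r}$ and $\Delta_1(Q)=1$, while
\begin{equation}\label{eq:shannon}
\Delta_1(T)=\frac{41}{18}-\log2-\frac23L=1.0637\ldots,\qquad L=\sum_{j\ge0}\left(\frac1{(3j+1)^2}-\frac1{(3j+2)^2}\right).
\end{equation}
For comparison, the bound of \cite{FL}, which covers all planar log-concave vectors, is $1.309\ldots$.

Theorem \ref{main} follows from a stronger geometric statement. For $K$ of area one, the density of $X+Y$ is
\begin{equation}
f_K(z)=\one_K*\one_K(z)=\Vol\big(K\cap(z-K)\big),
\end{equation}
and we show that $f_K$ always majorizes $f_T$.

\begin{theorem}\label{major}
Let $K\subset\R^2$ be a convex body of area one. Let $\varphi\colon[0,1]\to\R$ be continuous and convex, with $\varphi(0)=0$. Then
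\begin{equation}\label{eq:major}
\int_{\R^2}\varphi(f_K)\ge\int_{\R^2}\varphi(f_T).
\end{equation}
If $K$ is centrally symmetric, the same holds with $Q$ in place of $T$. For strictly convex $\varphi$, equality holds only for triangles in the first case and only for parallelograms in the second.
\end{theorem}

Two classical planar theorems are limiting cases. With $\varphi(t)=(t-s)_+$ and $s\uparrow2/3=\max f_T$, we get the Kovner--Besicovitch inequality $\max f_K\ge2/3$. If $K=-K$, the formula for the derivative of the covariogram at the origin \cite{Mat} gives $\int(f_K-1+\varepsilon)_+\sim\Vol(K^\circ)\varepsilon^3/12$ as $\varepsilon\to0$, where $K^\circ$ is the polar body. The symmetric case therefore contains Mahler's inequality $\Vol(K)\Vol(K^\circ)\ge8$ \cite{Mah}.

In higher dimensions we prove a local result, which allows more summands and unequal weights. For $a=(a_1,\dots,a_k)$ with positive entries, and $X_1,\dots,X_k$ independent and uniform on $K$, put
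\begin{equation}
\Delta_{r,a}(K)=h_r(a_1X_1+\dots+a_kX_k)-h_r(X_1).
\end{equation}
Let $\delta_T(K)=1-\Vol(K)/\Vol(P)$, where $P$ is a simplex of least volume containing $K$. Define $\delta_Q(K)$ in the same way with parallelotopes.

\begin{theorem}\label{local}
Let $n,k\ge2$, $r\in(0,\infty)$ and $a\in(0,\infty)^k$. There are $\varepsilon,c,C>0$, depending only on $n,r,a$, such that every convex body $K\subset\R^n$ with $\delta_T(K)\le\varepsilon$ satisfies
\begin{equation}\label{eq:local}
c\,\delta_T(K)\le\Delta_{r,a}(T)-\Delta_{r,a}(K)\le C\,\delta_T(K).
\end{equation}
The same holds with $Q$ in place of $T$ for centrally symmetric $K$ with $\delta_Q(K)\le\varepsilon$.
\end{theorem}

This is an entropic counterpart of the local minimality of the cube and the simplex for the volume product \cite{NPRZ,KR}. Together with Theorem \ref{main}, it determines the order of the deficit for every planar body.

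\begin{corollary}\label{stab}
For each $r\in(0,\infty)$ there are $c_r,C_r>0$ such that every convex body $K\subset\R^2$ satisfies
\begin{equation}
c_r\,\delta_T(K)\le\Delta_r(T)-\Delta_r(K)\le C_r\,\delta_T(K).
\end{equation}
The same holds with $Q$ in place of $T$ for centrally symmetric $K$.
\end{corollary}

The planar proof uses the shaking operation from Blaschke's solution of Sylvester's four-point problem \cite{Bla,CCG}, and a centrally symmetric variant of it. As in \cite{Mah}, vertices of a polygon are removed one step at a time. The new point is that on each line in the direction of shaking, $f_K$ is a superposition of symmetric trapezoids, and shaking moves the centers of any two of them apart.

\section{Preliminaries}

We use repeatedly Pr\'ekopa's theorem \cite{Pre}: marginals, and hence convolutions, of log-concave functions are log-concave. A function is \emph{quasi-convex} if its sublevel sets are convex.

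The first lemma is the contraction principle. Arguments of this type appear in the entropic approach to the Kneser--Poulsen problem \cite{AALMZ}.

\begin{lemma}\label{contraction}
Let $g_u\colon\R\to[0,\infty)$, $u\in[0,d]$, be even functions, non-increasing on $[0,\infty)$, with $(u,y)\mapsto g_u(y)$ integrable. Let $c,\tilde c\colon[0,d]\to\R$ be continuous, with
\begin{equation}\label{eq:contr}
|c(u)-c(u')|\le|\tilde c(u)-\tilde c(u')|\qquad\text{for all }u,u'.
\end{equation}
Put $F(y)=\int_0^dg_u(y-c(u))\,du$ and $\tilde F(y)=\int_0^dg_u(y-\tilde c(u))\,du$. If $\tilde F$ is log-concave, then $\int(F-s)_+\ge\int(\tilde F-s)_+$ for every $s>0$.
\end{lemma}

\begin{proof}
We may assume that $\{\tilde F>s\}$ is non-empty. It is then a bounded interval, with center $\tilde m$ and length $2l$, say. By \eqref{eq:contr}, the closed intervals with centers $c(u)$ and radii $|\tilde c(u)-\tilde m|$ intersect pairwise. Hence they have a common point $m$, that is, $|c(u)-m|\le|\tilde c(u)-\tilde m|$ for all $u$. The integral of $g_u$ over $[t-l,t+l]$ is a non-increasing function of $|t|$. Therefore
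\[
\int(F-s)_+\ge\int_{m-l}^{m+l}(F-s)\ge\int_{\tilde m-l}^{\tilde m+l}(\tilde F-s)=\int(\tilde F-s)_+.\qedhere
\]
\end{proof}

Theorem \ref{local} rests on the following correlation inequality.

\begin{lemma}\label{correlation}
Let $F$ be a regular simplex or a cube of dimension $d\ge0$ with center $b$, and let $U$ be uniform on $F$. Let $\psi\colon F\to\R$ be continuous, quasi-convex and invariant under the symmetries of $F$. There is $c_\psi\ge0$ such that, for every continuous convex $\eta\colon F\to\R$,
\begin{equation}
\Cov\big(\psi(U),\eta(U)\big)\ge c_\psi\big(\E\eta(U)-\eta(b)\big)\ge0.
\end{equation}
If $\psi$ is not constant, one can take $c_\psi>0$.
\end{lemma}

\begin{proof}
The second inequality is Jensen's. We prove the first by induction on $d$, the case $d=0$ being trivial. Assume that $b=0$ and $\eta(0)=0$. Write $U=R\Theta$, where $\Theta$ is uniform on a uniformly chosen facet $G$ of $F$, and $R$ is independent of $\Theta$ with $R^d$ uniform on $[0,1]$. Put $A(t)=\E\psi(t\Theta)$ and $B(t)=\E\eta(t\Theta)$.

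Every symmetry of $G$ extends to $F$. So by induction, $\psi(U)$ and $\eta(U)$ have non-negative covariance given $R$ and $G$. The conditional mean of $\psi(U)$ is $A(R)$, whichever facet $G$ is. Hence
\begin{equation}
\E\,\psi(U)\eta(U)\ge\E\,A(R)B(R).
\end{equation}
The origin is the average of every orbit of the symmetry group. By quasi-convexity, $\psi$ is minimal at the origin and non-decreasing along rays. Thus $A$ is non-decreasing, and it is constant only if $\psi$ is. Since $B$ is convex and $B(0)=0$, the ratio $B(t)/t$ is also non-decreasing. Chebyshev's association inequality, applied under the law of $R$ weighted by $R$, gives
\begin{equation}
\E\,A(R)B(R)\ge\frac{\E\,RA(R)}{\E R}\,\E B(R).
\end{equation}
The lemma follows with $c_\psi=\Cov(R,A(R))/\E R$, which is positive when the continuous function $A$ is not constant.
\end{proof}

The last lemma is classical, and we include its short proof.

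\begin{lemma}[\cite{Day,Klee}]\label{touch}
Let $P$ be a simplex of least volume containing a convex body $K$, or a parallelotope of least volume containing a centrally symmetric convex body $K$. Then $K$ contains the centroid of every facet of $P$.
\end{lemma}

\begin{proof}
In the first case we may take $P=\{x\ge0:\sum x_i\le1\}$ and consider $b=(1/n,\dots,1/n)$. If $b\notin K$, there are $v$ and $\tau$ with $\langle v,x\rangle\le\tau<\langle v,b\rangle$ on $K$. For small $t>0$ the simplex $\{x\ge0:\sum(1+tv_i)x_i\le1+t\tau\}$ contains $K$. Its volume is $\Vol(P)(1+t\tau)^n/\prod(1+tv_i)<\Vol(P)$, a contradiction.

In the second case all facets of $P$ touch $K$, so we may take $K=-K$ and $P=[-1,1]^n$. If $e_1\notin K$, there is $v$ with $v_1>1$ and $|\langle v,x\rangle|\le1$ on $K$. Replacing the slab $|x_1|\le1$ by $|\langle v,x\rangle|\le1$ divides the volume by $v_1$, again a contradiction.
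\end{proof}

\section{Proof of Theorems \ref{main} and \ref{major}}

For a planar convex body $K$ of area one, put
\begin{equation}
E_K(s)=\int_{\R^2}(f_K-s)_+,\qquad s>0.
\end{equation}
This is a continuous function of $s$, and it is unchanged by area-preserving affine maps of $K$. Write
\begin{equation}
K=\{(x,y):x_-\le x\le x_+,\ -q(x)\le y\le p(x)\},
\end{equation}
with $p$ and $q$ concave and continuous. The vertical chord over $x$ has length $w(x)=p(x)+q(x)$ and midpoint $(p(x)-q(x))/2$. We consider two settings.

\begin{itemize}
\item[(a)] $K$ is arbitrary. Put $I=(x_-,x_+)$, $\bar p=p$ and $\bar q=q$.
\item[(b)] $K=-K$, so that $q(x)=p(-x)$. Put $I=(0,x_+)$, and let $\bar p,\bar q$ be the odd functions that agree with $p-p(0)$ and $q-q(0)$ on $[0,x_+]$.
\end{itemize}

In both settings the midpoints of the chords of $K$ are given by $(\bar p-\bar q)/2$; in (b) this holds because $p-q$ is odd. Let $\tilde K$ be the set whose vertical chords have the same lengths $w$ and have midpoints $(\bar p+\bar q)/2$. It has area one.

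In (a), $\tilde K=\{0\le y\le w(x)\}$ is Blaschke's shaking of $K$, and it is convex. In (b), $\tilde K=-\tilde K$, and the upper boundary of $\tilde K$ is the graph of
\begin{equation}\label{eq:upper}
x\mapsto w(\max\{x,0\})-w(0)/2.
\end{equation}
This function is concave because $w$ is even and concave. So $\tilde K$ is again a convex body.

\begin{proposition}\label{shake}
In both settings, $E_K(s)\ge E_{\tilde K}(s)$ for all $s>0$. If neither $p$ nor $q$ is affine on $I$, then $\int f_K^2>\int f_{\tilde K}^2$.
\end{proposition}

\begin{proof}
We compare $f_K$ and $f_{\tilde K}$ on the vertical line with abscissa $2x$, for $x\in I$. This suffices, since in (b) both functions are even.

Let $d=\min\{x-x_-,x_+-x\}$. For $u\in[0,d]$, let $g_u$ be the convolution of the indicator functions of two centered intervals, of lengths $w(x+u)$ and $w(x-u)$. Its graph is a symmetric trapezoid. By Fubini's theorem,
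\begin{equation}\label{eq:superpose}
f_K(2x,y)=2\int_0^dg_u(y-c(u))\,du,\qquad f_{\tilde K}(2x,y)=2\int_0^dg_u(y-\tilde c(u))\,du,
\end{equation}
where $c=(p_x-q_x)/2$, $\tilde c=(p_x+q_x)/2$, and
\begin{equation}
p_x(u)=\bar p(x+u)+\bar p(x-u),\qquad q_x(u)=\bar q(x+u)+\bar q(x-u).
\end{equation}

The functions $p_x$ and $q_x$ are non-increasing. In (a) this is concavity. In (b), $\bar p\,'$ is even and non-increasing on $I$, so for almost every $u$
\[
p_x'(u)=\bar p\,'(x+u)-\bar p\,'(|x-u|)\le0,
\]
and likewise for $q_x$. Thus for any $u,u'$, the numbers $A=p_x(u)-p_x(u')$ and $B=q_x(u)-q_x(u')$ satisfy $AB\ge0$. Consequently
\begin{equation}\label{eq:AB}
|c(u)-c(u')|=\frac{|A-B|}2\le\frac{|A+B|}2=|\tilde c(u)-\tilde c(u')|.
\end{equation}
Since $\tilde K$ is convex, $f_{\tilde K}$ is log-concave. We apply Lemma \ref{contraction} and integrate over $x$ to obtain the first claim.

For the second claim, let $G_{u,u'}=g_u*g_{u'}$, an even log-concave function. By \eqref{eq:superpose},
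\begin{equation}\label{eq:L2}
\int_\R\big(f_K^2-f_{\tilde K}^2\big)(2x,y)\,dy=4\int_0^d\!\!\int_0^d\left[G_{u,u'}\Big(\frac{A-B}2\Big)-G_{u,u'}\Big(\frac{A+B}2\Big)\right]du\,du',
\end{equation}
and the integrand on the right is non-negative by \eqref{eq:AB}.

Choose a compact interval $I_0\subset I$ on which neither $p$ nor $q$ is affine. The pairs $(x,u)$ with $I_0\subset(x-u,x+u)$ and $x\pm u\in I$ form a non-empty open set. Fix such a pair, and let $u'>u$ be close to $u$. Then $A,B>0$, so the inequality in \eqref{eq:AB} is strict. The sloping parts of $g_u$ and $g_{u'}$ overlap, so $G_{u,u'}''(0)=-\int g_u'g_{u'}'<0$. Being even and log-concave, $G_{u,u'}$ is then strictly decreasing on the non-negative part of its support. That part contains $(A+B)/2$ when $u'$ is close enough to $u$. The integrand in \eqref{eq:L2} is therefore positive on a set of triples $(x,u,u')$ of positive measure.
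\end{proof}

\begin{proof}[Proof of Theorem \ref{major}]
We first show that $E_K\ge E_T$. Let $K$ be a polygon with at least four vertices, and rotate it so that one of its diagonals is vertical. Then $p$ and $q$ have a common break point in $(x_-,x_+)$. Form $\tilde K$ as in (a). Over $x_-$ and $x_+$ it has as many vertices as $K$. Over $(x_-,x_+)$ it has one vertex for each break point of $w=p+q$, whereas $K$ has one for each break point of $p$ and one for each break point of $q$. Hence $\tilde K$ has fewer vertices than $K$. Proposition \ref{shake} and induction give $E_K\ge E_T$.

Next let $K=-K$ be a polygon with at least six vertices. The diagonal joining the two neighbors of a vertex misses the origin, so we can make it vertical with abscissa in $(0,x_+)$. Form $\tilde K$ as in (b). By \eqref{eq:upper} and the same count, $\tilde K$ has fewer vertices than $K$ over $0<|x|<x_+$, and as many over $x=\pm x_+$. Over $x=0$, each of the two polygons has two vertices if $w'(0+)=p'(0+)-p'(0-)$ is non-zero, and none otherwise. Induction now gives $E_K\ge E_Q$.

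For bodies $K,K'$ of area one we have $|E_K-E_{K'}|\le\|f_K-f_{K'}\|_1\le2\Vol(K\triangle K')$. Both inequalities thus extend from polygons to all convex bodies of the respective class.

Let $\mu=\varphi''$, a non-negative measure on $(0,1)$. Then $\varphi(t)=\varphi(1)t-\int(\min\{t,s\}-ts)\,d\mu(s)$, and Tonelli's theorem gives
\[
\int\varphi(f_K)=\varphi(1)-\int\big(1-s-E_K(s)\big)\,d\mu(s).
\]
Therefore
\begin{equation}\label{eq:repr}
\int\varphi(f_K)-\int\varphi(f_T)=\int\big(E_K(s)-E_T(s)\big)\,d\mu(s)\ge0,
\end{equation}
and the same holds with $Q$ in the symmetric case.

It remains to treat equality. If $K$ is not a triangle, it has four extreme points. Make a diagonal of their convex hull vertical. Its endpoints are extreme points of $K$ lying over a point of $I$, so in setting (a) neither $p$ nor $q$ is affine on $I$. By Proposition \ref{shake} and \eqref{eq:major},
\[
\int f_K^2>\int f_{\tilde K}^2\ge\int f_T^2.
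\]
By \eqref{eq:repr} with $\varphi(t)=t^2$, the continuous function $E_K-E_T$ is positive on some subinterval of $(0,1)$. If $\varphi$ is strictly convex, then $\mu$ charges that interval, and \eqref{eq:repr} is strict. If $K=-K$ is not a parallelogram, it has six extreme points spanning a symmetric hexagon. The same argument then applies in setting (b), using a diagonal of the hexagon that misses the origin.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
We may assume that $K$ has area one. Take $\varphi(t)=t^r/(r-1)$, or $\varphi(t)=t\log t$ if $r=1$. This function is strictly convex, and $\Delta_r(K)$ is a strictly decreasing function of $\int\varphi(f_K)$. Apply Theorem \ref{major}.
\end{proof}

\section{Proof of Theorem \ref{local}}

Let $P$ be $T$ or $Q$. Scaling $a$ adds a constant to $\Delta_{r,a}$, so we assume that $\sum a_i=1$. In this section constants depend only on $n,r,a$. The symbol $o(\cdot)$ refers to $\delta\to0$, uniformly in the sets involved.

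Let $X_1,\dots,X_k$ be independent and uniform on $P$, and put $S=\sum a_iX_i$. For measurable $A\subset P$, let $\rho_A$ be the convolution of the $k$ functions $a_i^{-n}\one_{a_iA}$. It is the density of $S$ on the event that every $X_i$ lies in $A$. The function $\rho=\rho_P$ is continuous and log-concave, and it is positive exactly on the interior of $P$.

Let $\Phi(t)=t^r/(1-r)$, or $\Phi(t)=-t\log t$ if $r=1$, so that $\Phi$ is strictly concave. Define
\begin{equation}
J(A)=\int\Phi(\rho_A),\qquad\psi_i(x)=\E\,\Phi'\Big(\rho\Big(a_ix+\sum_{j\ne i}a_jX_j\Big)\Big),\qquad\psi=\sum_{i=1}^k\psi_i.
\end{equation}
We first compute the variation of $J$ at $P$. Some care is needed, because $\Phi'(\rho)$ is unbounded when $r\le1$.

\begin{proposition}\label{variation}
Each $\psi_i$ is finite and continuous on $P$. If $A\subset P$ and $\Vol(P\setminus A)=\delta$, then
\begin{equation}
J(P)-J(A)=\int_{P\setminus A}\psi+o(\delta).
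\end{equation}
\end{proposition}

\begin{proof}
Fix $\theta\in(0,1)$ with $\theta\ge1-r$. Then $|\Phi'(t)|+|\Phi(t)/t|\le Ct^{-\theta}$ for $0<t\le\|\rho\|_\infty$. For $x\in P$, let $m(x)$ be the volume of the symmetric convex set $M(x)=(P-x)\cap(x-P)$. We claim that
\begin{equation}\label{eq:integrable}
\int_Pm^{-\theta}<\infty.
\end{equation}
For the cube, $m(x)=\prod(1-2|x_j|)$. For the simplex, let $\lambda_0,\dots,\lambda_n$ be the barycentric coordinates of $x$, with $\lambda_0$ the largest. Then $M(x)$ contains every displacement that changes $\lambda_j$ by at most $\lambda_j/n$ for each $j\ge1$. So $m(x)\ge c\lambda_0\cdots\lambda_n$, and \eqref{eq:integrable} holds in both cases.

Let $z\in P$ and $u_2,\dots,u_k\in M(z)$. The points $x_j=z+a_1u_j$ for $j\ge2$ and $x_1=z-\sum_{j\ge2}a_ju_j$ lie in $P$, and $\sum a_jx_j=z$. Hence $\rho(z)\ge c\,m(z)^{k-1}$. Moreover, whenever $z=\sum a_jx_j$ with all $x_j\in P$, we have $a_jM(x_j)\subset M(z)$. Thus for each $i$,
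\begin{equation}\label{eq:domination}
\rho\Big(\sum_ja_jx_j\Big)^{-\theta}\le C\prod_{j\ne i}m(x_j)^{-\theta}.
\end{equation}
The right side is integrable and does not involve $x_i$. By dominated convergence, $\psi_i$ is finite and continuous.

On the interior of $P$ put $D_A=\int_0^1\Phi'((1-t)\rho_A+t\rho)\,dt$. Since $0\le\rho_A\le\rho$, concavity gives $\Phi'(\rho)\le D_A\le\Phi(\rho)/\rho$, so $|D_A|\le C\rho^{-\theta}$. Changing one factor of the convolution at a time gives $\rho-\rho_A\le C\delta$. Hence, as $\delta\to0$, $D_A\to\Phi'(\rho)$ uniformly on compact subsets of the interior of $P$. Now
\begin{equation}
J(P)-J(A)=\int D_A\,(\rho-\rho_A)=\E\big[D_A(S)\,\one_{\{X_i\notin A\text{ for some }i\}}\big].
\end{equation}
The last indicator differs from $\sum_i\one_{\{X_i\notin A\}}$ by at most $\sum_{i<j}\one_{\{X_i,X_j\notin A\}}$. By \eqref{eq:domination} and \eqref{eq:integrable}, each pair $i<j$ contributes at most $C\delta\int_{P\setminus A}m^{-\theta}=o(\delta)$.

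The $i$-th single term equals $\int_{P\setminus A}\E\,D_A(a_ix+\sum_{j\ne i}a_jX_j)\,dx$. Almost surely, $a_iP+\sum_{j\ne i}a_jX_j$ is a compact subset of the interior of $P$. By \eqref{eq:domination} and dominated convergence, the integrand tends to $\psi_i(x)$ uniformly in $x\in P$. This completes the proof.
\end{proof}

\begin{proposition}\label{shape}
Each $\psi_i$ is quasi-convex, invariant under the symmetries of $P$, and non-constant on every facet of $P$.
\end{proposition}

\begin{proof}
Invariance is clear. Let $g$ be the density of $\sum_{j\ne i}a_jX_j$, which is log-concave with support $(1-a_i)P$. Then $\psi_i(x)=\int\Phi'(\rho(a_ix+y))g(y)\,dy$. If $r\le1$, the function $\Phi'(\rho)$ is convex on the interior of $P$, so $\psi_i$ is convex. If $r>1$, then $-\psi_i$ is log-concave by Pr\'ekopa's theorem. In both cases $\psi_i$ is quasi-convex.

Let $v$ be a vertex of $P$, let $b$ be the midpoint of an edge at $v$, and put $e=v-b$. Since $n\ge2$, every facet contains an edge, so it suffices to show that $\psi_i(v)>\psi_i(b)$. Reflection in $e^\perp$ is a symmetry of $P$ and fixes $b$. Also, a ray with direction $e$ from an interior point leaves $P$ through a facet $F$ containing $v$. For the cube this is the facet with outer normal $e$. For the simplex it is the facet opposite the other end of the edge.

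Fix $y\in e^\perp$ in the interior of $(1-a_i)P$, and put
\[
G(t)=g(y+te),\qquad W(t)=\Phi'\big(\rho(a_ib+y+te)\big).
\]
The function $G$ is even and non-increasing in $|t|$, with support $[-l,l]$, say. Since $y+le\in(1-a_i)F$, the point $a_ib+y+(l+a_i)e=a_iv+y+le$ lies in $F$, where $\rho$ vanishes. Thus $W$ is finite, even and non-decreasing in $|t|$ for $|t|<l+a_i$.

Up to a positive factor, $\psi_i(v)-\psi_i(b)$ is the integral over $y$ of
\begin{equation}
\int_{-l}^l\big[W(t+a_i)-W(t)\big]G(t)\,dt=\frac12\int_{-l-a_i}^l\big[W(t+a_i)-W(t)\big]\big[G(t)-G(t+a_i)\big]\,dt.
\end{equation}
These integrals converge absolutely for almost every $y$ by \eqref{eq:domination}, and the identity comes from the substitution $t\mapsto-a_i-t$. The two brackets on the right never have opposite signs. Both are positive for $t$ slightly less than $l$: there $G(t+a_i)=0<G(t)$, and as $t\uparrow l$ the value of $\rho$ in $W(t+a_i)$ tends to zero while its value in $W(t)$ does not. Hence $\psi_i(v)>\psi_i(b)$.
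\end{proof}

\begin{proof}[Proof of Theorem \ref{local}]
Let $\delta=\delta_P(K)$, which we may assume to be positive. By affine invariance and Lemma \ref{touch}, we may assume that $K\subset P$, that $\Vol(K)=1-\delta$, and that $K$ contains the center of every facet of $P$.

We compare $K$ with $P_\delta=(1-\delta)^{1/n}P$, which has the same volume. The weighted sums for these two bodies have densities $(1-\delta)^{-k}\rho_K$ and $(1-\delta)^{-k}\rho_{P_\delta}$. Both $J(K)$ and $J(P_\delta)$ tend to $J(P)$. The definition of $h_r$ and the mean value theorem therefore give, with $\kappa=1/\int\rho^r$,
\begin{equation}\label{eq:toJ}
\Delta_{r,a}(P)-\Delta_{r,a}(K)=\Delta_{r,a}(P_\delta)-\Delta_{r,a}(K)=(\kappa+o(1))\big(J(P_\delta)-J(K)\big).
\end{equation}

Suppose that $0<t<1$ and some point of $tP$ is not in $K$. Then a half-space through that point misses $K$, and it cuts volume at least $c(1-t)^n$ from $P$. Hence $K\supset(1-o(1))P$. Let $\|\cdot\|_K$ be the gauge of $K$, and put $\eta=\|\cdot\|_K-1$. This function is convex, satisfies $0\le\eta\le o(1)$ on $\partial P$, and vanishes at the center of every facet.

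Let $\sigma$ be the uniform probability measure on $\partial P$. In the coordinates $tx$ with $x\in\partial P$ and $t\in[0,1]$, Lebesgue measure is $nt^{n-1}dt\,d\sigma(x)$, and $P\setminus K$ is the set where $t>(1+\eta(x))^{-1}$. Thus
\begin{equation}\label{eq:delta}
\delta=(n+o(1))\int\eta\,d\sigma.
\end{equation}
Since $\psi$ is uniformly continuous, we also have
\[
\int_{P\setminus K}\psi=n\int\psi\eta\,d\sigma+o(\delta),\qquad\int_{P\setminus P_\delta}\psi=\delta\int\psi\,d\sigma+o(\delta).
\]
Applying Proposition \ref{variation} to $K$ and to $P_\delta$, we get
\begin{equation}\label{eq:cov}
J(P_\delta)-J(K)=n\,\Cov_\sigma(\psi,\eta)+o(\delta).
\end{equation}
Each $\psi_i$ has the same mean on all facets, so $\Cov_\sigma(\psi_i,\eta)$ is the average of the covariances on the individual facets. Proposition \ref{shape} allows us to apply Lemma \ref{correlation} to each $\psi_i$ on each facet, with a positive constant. This gives the first inequality in
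\[
c\int\eta\,d\sigma\le\Cov_\sigma(\psi,\eta)\le2\|\psi\|_\infty\int\eta\,d\sigma,
\]
and the second holds because $\eta\ge0$. Together with \eqref{eq:toJ}, \eqref{eq:delta} and \eqref{eq:cov}, this proves \eqref{eq:local} for small $\delta$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{stab}]
Theorem \ref{local} with $a=(1,1)$ covers the bodies with $\delta_T(K)\le\varepsilon$. By John's theorem, every other body has an affine image lying between the centered discs of radii $1$ and $2$. Such bodies form a compact family in the Hausdorff metric, on which $\Delta_r$ and $\delta_T$ are continuous. On the compact subfamily where $\delta_T\ge\varepsilon$, the ratio $(\Delta_r(T)-\Delta_r(K))/\delta_T(K)$ is continuous, and it is positive by Theorem \ref{main}. It is therefore bounded between two positive constants. The symmetric case is identical.
\end{proof}

\section{Concluding Remarks}

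Theorem \ref{main} and rearrangement give both extremes of $\Delta_r$ in the plane, for every $r\in(0,\infty)$: ellipses at one end and triangles at the other. In dimension $n\ge3$ our results are only local. It is natural to expect that simplices are the unique global maximizers, and parallelotopes among centrally symmetric bodies. For simplices, letting $r\to\infty$ would give the conjectured minimum of the Kovner--Besicovitch measure.

The planar argument works because the pairs of chords contributing to a given line are indexed by a single parameter $u\ge0$, along which $p_x$ and $q_x$ are both monotone. This ordering is lost for unequal weights, for three summands, and in higher dimensions. In dimension three, shaking turns the tetrahedron $\{|x_1|-1\le y\le-|x_2|\}$ into a pyramid over a square. So if simplices are the unique maximizers there, Proposition \ref{shake} cannot extend.

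\appendix
\section{The constants in Theorem \ref{main}}

For the square, $f_Q(z)=(1-|z_1|)_+(1-|z_2|)_+$. Hence $\int f_Q^r=(2/(1+r))^2$, which gives the stated values.

For the triangle, the midlines cut $2T$ into four triangles of area one. Let $\lambda=(\lambda_1,\lambda_2,\lambda_3)$ be the barycentric coordinates of $z$ in the piece containing it. In the middle piece, $T\cap(z-T)$ is $T$ with three corners of areas $\lambda_i^2$ removed, so $f_T=1-|\lambda|^2$. In a corner piece, with $\lambda_3$ belonging to the vertex of $2T$, the intersection is a parallelogram and $f_T=2\lambda_1\lambda_2$. Taking $\lambda$ uniform on the probability simplex, we find for $r\ne1$
\begin{equation}
\Delta_r(T)=\frac1{1-r}\log\left(\frac{6\cdot2^r\,\Gamma(1+r)^2}{\Gamma(3+2r)}+\E\big(1-|\lambda|^2\big)^r\right).
\end{equation}

Now let $r=1$. By Dirichlet's integral, the three corner pieces together contribute $\frac{13}{12}-\frac12\log2$ to $-\int f_T\log f_T$. For the middle piece, note that the probability simplex is an equilateral triangle of area $\sqrt3/2$ and inradius $1/\sqrt6$, and that $1-|\lambda|^2=\frac23-s^2$ at distance $s$ from its center. Let $H(t)=\frac{t^2}2(\log t-\frac12)$, a primitive of $t\log t$. In polar coordinates, the contribution of the middle piece is
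\begin{align*}
&2\sqrt3\int_0^{\pi/3}\left[H\Big(\frac{3-\tan^2\omega}6\Big)-H\Big(\frac23\Big)\right]d\omega\\
&\qquad=\frac{\sqrt3}{36}\int_0^{\sqrt3}(t^2-7)\Big(\log\frac{3-t^2}6-\frac12\Big)dt+\frac{4\sqrt3}9\int_0^{\pi/3}\log\frac{\sin\omega\,\sin3\omega}{\sin^22\omega}\,d\omega.
\end{align*}
Here we put $t=\tan\omega$ and used $(3-t^2)^2=(t^2-7)(1+t^2)+16$. The first integral on the right equals $\sqrt3(\frac{43}3-6\log2)$. The second equals $-\frac{\sqrt3}2L$, by the series $\log(2\sin\omega)=-\sum_{j\ge1}\cos(2j\omega)/j$. The middle piece thus contributes $\frac{43}{36}-\frac12\log2-\frac23L$, and \eqref{eq:shannon} follows.

\end{document}
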